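# The Price of Sharing Representations in Vertical Federated Learning with Missing Features

Claude

*Autonomous unpublished manuscript*

## Abstract

In vertical federated learning, $K$ clients hold different feature blocks of the same samples, and any subset of the blocks may be missing. There are too many subsets to train separate models for each, so current methods reuse one representation model per client. We determine the worst-case cost of this sharing. For Gaussian data, one scalar per client suffices if every subset has its own models. Suppose that the features have condition number $\kappa$ and that blocks are observed independently with a fixed probability $p$. To come within a fixed tolerance of the optimal risk at observation probability $p-\delta$, shared representations of size
$$
\exp\Big(\Theta\big(D\log\tfrac{eK}{D}\big)\Big),\qquad D=\min\Big\{K,\frac{\log(1+\Delta\sqrt\kappa)}{\Delta}\Big\},\qquad \Delta=\delta+K^{-1/2},
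$$
are necessary and sufficient. For arbitrary laws of the missing blocks, the same formula holds with $D=\min\{K,\sqrt\kappa\}$. The lower bounds cover nonlinear and randomized representation models, even if each client chooses among $e^{cK}$ of them after seeing which blocks are missing. The upper bounds use one linear model per client and aggregation by sum, and they give a convex training method. For general non-Gaussian data, sharing does not reduce even the exponential rate of the cost.

## 1 Introduction

In vertical federated learning (VFL), the features $X=(X_1,\dots,X_K)$ of a sample are divided among $K$ clients. A split model predicts the label $Y$ in two steps: client $k$ computes a representation $f_k(X_k)$, and a fusion model combines the representations. Often only a subset $S$ of the blocks is observed. We call $S$ the *pattern* of the sample.

**Separate and shared models.** The combinatorial approach to missing blocks trains a separate split model for each pattern, which takes $2^{K-1}$ representation models per client. Valdeira, Wang and Chi (2025) proposed `LASER-VFL`, which keeps one model per client and predicts
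$$
g\Big(\frac1{|S|}\sum_{k\in S}f_k(X_k)\Big).\tag{1}
$$
With four clients, it usually outperforms the combinatorial approach in their experiments.

**What sharing must achieve.** Which part of $X_k$ is useful depends on which other blocks are present, and a shared representation has to keep the useful part for most patterns at once. Sharing therefore removes the exponential cost only if the representations can stay small. Convergence guarantees for the training objective of (1) do not address this, since they do not compare its optimum with the risk of separate models. We ask:

> *How large must shared representations be to predict as well as a separate model for every pattern?*

We answer this question for Gaussian data, up to constant factors in the exponent. Table 1 shows some cases.

| Law of the pattern | Benchmark is evaluated under | $\kappa$ large and fixed | $\kappa=K^a$, fixed $a\ge2$ |
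|---|---|---|---|
| Arbitrary | the same law | $K^{\Theta(\sqrt\kappa)}$ | $e^{\Theta(K)}$ |
| Independent, rate $p$ | the same law | $K^{\Theta(\sqrt\kappa)}$ | $e^{\Theta(\sqrt K\log^2K)}$ |
| Independent, rate $p$ | rate $p-\delta$, fixed $\delta>0$ | $K^{\Theta(\log\kappa)}$ | $e^{\Theta(\log^2K)}$ |

*Table 1: Worst-case size of shared representations as $K\to\infty$. Separate models need one scalar per client in every case.*

**Our contributions.**

- We prove matching upper and lower bounds on the size of shared representations, jointly in $K$, $\kappa$ and $\delta$ (Theorem 1).
- We show that partial sharing costs as much as full sharing, up to a constant in the exponent. Below the size threshold, even $e^{cK}$ nonlinear models per client can be nearly useless on data that separate models predict almost perfectly (Theorem 2).
- We give an architecture that attains the bounds. For polynomial $\kappa$, quasi-polynomial size suffices at most observation rates (Corollary 1). Its training problem is convex, and it competes with the best linear model for every pattern without a Gaussian assumption (Theorem 3).
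- We show that for general data, the number of models times their size must be as large as the number of typical patterns, up to a factor $e^{o(K)}$ (Theorem 4).

**Related work.** Shared representation models are also used with party-wise dropout (Sun et al., 2024) and in one-upload VFL, where representations are fixed before they are used (Desprez and Kem, 2026). Theory for prediction with missing values has mainly studied sample complexity (Ayme et al., 2022; Ma et al., 2025). The closest positive results approximate per-pattern linear predictors by polynomials in the pattern, with degree polynomial in a condition number (Hazan et al., 2015; Le Morvan et al., 2020). Under independent missingness, our degree is $O(\sqrt K\log\kappa)$, and it is $O(\log\kappa)$ for fixed $\delta>0$. We know of no earlier characterization of the size of shared representations in this setting. Appendix A gives further comparisons and credits the tools we use.

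## 2 Definitions and Preliminaries

The pattern $S\subseteq[K]$ has law $\mu$ and is independent of $(X,Y)$. Let $s_k=\mathbf 1\{k\in S\}$. Under $\mu_p$, the $s_k$ are independent with mean $p$. We write $q=1-p$, and logarithms are natural.

**Schemes.** In a *scheme with $N$ models per client*, client $k$ holds representation models $f_{k,1},\dots,f_{k,N}$, which may use private randomness. On pattern $S$, each client $k\in S$ sends $Z_k=f_{k,\nu_k(S)}(X_k)$, where $\nu_k$ is an arbitrary selection rule. The prediction is $g_S(Z_S)$, with an arbitrary measurable fusion model for each $S$. A scheme may depend on the data distribution and on $\mu$. Thus (1) has $N=1$, and the combinatorial approach has $N=2^{K-1}$.

The risk of a scheme and the optimal risk are
$$
\mathcal L(S)=\mathbb E\big(Y-g_S(Z_S)\big)^2,\qquad \mathcal L^\star(S)=\mathbb E\big(Y-\mathbb E[Y\mid X_S]\big)^2.
$$
Their averages over $S\sim\mu$ are $\mathcal L(\mu)$ and $\mathcal L^\star(\mu)$.

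**Size.** One real number can encode a whole block, so output dimension alone does not measure the size of an unrestricted model. We use two notions.

- A model has *width* at most $m$ if it is a linear map into $\mathbb R^m$.
- A model $f$ has *information* at most $m$ if $I(X_k;f(X_k))\le m$. This covers every network whose output is stored in $m$ bits.

Every statement about *size* below holds for each of the two notions.

## 3 Our method

**Key idea.** The optimal coefficients of a client can depend on the pattern in a complicated way. Averaging them over randomly thinned versions of the pattern damps the high-degree part of this dependence. By convexity, the averaged predictor is at least as good as the original one at the lower observation rate. It then suffices for each client to send one number per low-degree monomial of the pattern.

### 3.1 A family of predictors with low-degree fusion

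Fix $p\in(0,1)$ and a degree $d$. For $U\subseteq[K]$, let
$$
\chi_U(S)=\prod_{k\in U}\frac{s_k-p}{\sqrt{pq}}.
$$
These functions form an orthonormal basis under $\mu_p$. With parameter vectors $a=(a_{k,U})$, the representation models and the predictor are
$$
f_k(X_k)=\big(\langle a_{k,U},X_k\rangle\big)_{|U|\le d},\qquad
h_a(X_S,S)=\sum_{|U|\le d}\chi_U(S)\Big(\sum_{k\in S}f_k(X_k)\Big)_U.\tag{2}
$$
This scheme has $N=1$ and width $m_d=\sum_{j\le d}\binom Kj$. The fusion model needs only $S$ and the sum of the representations. If each client appends its one-hot identifier, both can be read off the average, so (2) has the form (1).

### 3.2 Convex training

The predictor (2) is linear in $a$. Its risk is therefore convex for any loss $\ell$ that is convex in the prediction.

**Algorithm 1: Training.** Start from $a^0=0$ with stepsize $\lambda$. For $t=0,\dots,T-1$:

1. Take a fresh incomplete sample $(S,X_S,Y)$. Each client $k\in S$ sends $f_k(X_k)$.
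2. The label holder computes a subgradient $\ell'$ of $\ell(\cdot,Y)$ at $h_{a^t}(X_S,S)$ and broadcasts $(\ell',S)$.
3. Each client $k\in S$ sets $a^{t+1}_{k,U}=a^t_{k,U}-\lambda\,\ell'\chi_U(S)X_k$. The other clients keep their parameters.

Return the average of $a^0,\dots,a^{T-1}$.

## 4 Guarantees and lower bounds

We first state the assumptions. Each result says which one it uses.

**Assumption 1 (Gaussian data).** The vector $(X,Y)$ is centered and jointly Gaussian, $\mathbb EY^2=1$, and $\Sigma=\mathbb EXX^\top$ satisfies $\kappa^{-1}I\preceq\Sigma\preceq I$. The block dimensions are arbitrary and finite.

Up to rescaling, the condition on $\Sigma$ says that its condition number is at most $\kappa$. Under Assumption 1, $\mathbb E[Y\mid X_S]=\sum_{k\in S}\langle\beta_k(S),X_k\rangle$ with $\|\beta(S)\|^2\le\kappa$. The combinatorial approach thus attains $\mathcal L^\star$ with width one.

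**Assumption 2 (Convex loss).** We have $\mathbb E\|X\|^2\le1$. For every $y$, the loss $\ell(\cdot,y)$ is nonnegative, convex and $1$-Lipschitz, and $\ell(0,y)\le1$.

The upper bounds for independent missingness rest on the following lemma, which needs neither assumption.

**Lemma 1 (Low-degree approximation).** *Let $\mathbb EXX^\top\preceq I$ and $0\le\delta<p<1$. Let $\beta(S)$ be vectors with $\beta_k(S)=0$ for $k\notin S$ and $\mathbb E_{\mu_{p-\delta}}\|\beta(S)\|^2\le B^2$. Suppose that the predictors $\langle\beta(S),X\rangle$ have finite risk $R'$ under $\mu_{p-\delta}$. For every $d\ge0$, in each of the following cases, there is an $a$ with $\|a\|^2\le B^2/p$ such that the risk $R$ of $h_a$ under $\mu_p$ satisfies:*

*(i) for the squared loss, $\sqrt R\le\sqrt{R'}+B\big/\sum_{j=1}^{d+1}e^{2\delta j}$;*

*(ii) for a nonnegative convex $1$-Lipschitz loss, $R\le R'+Be^{-2\delta(d+1)}$.*

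Fix a tolerance $\varepsilon$. Let $m_{\rm ind}$ be the least integer $m$ such that every distribution satisfying Assumption 1 has a scheme, with $N$ models of size at most $m$ per client, for which
$$
\mathcal L(\mu_p)\le\mathcal L^\star(\mu_{p-\delta})+\varepsilon.
$$
The case $\delta=0$ is the direct comparison with separate models. Define $m_{\rm all}$ in the same way, now requiring for every law $\mu$ a scheme with $\mathcal L(\mu)\le\mathcal L^\star(\mu)+\varepsilon$. Finally, let
$$
\Delta=\delta+\frac1{\sqrt K},\qquad
D=\min\Big\{K,\frac{\log(1+\Delta\sqrt\kappa)}{\Delta}\Big\},\qquad
\Phi(x)=\begin{cases}x\log(eK/x),&0<x\le K,\\ K,&x>K.\end{cases}
$$

**Theorem 1 (Main result).** *Fix $p,\varepsilon\in(0,1)$. There are $c,C>0$, depending only on $p$ and $\varepsilon$, such that for all $K\ge C$, $C\le\kappa\le2^K$, $0\le\delta\le p/2$ and $1\le N\le e^{cK}$,*
$$
c\,\Phi(D)\le\log m_{\rm ind}\le C\,\Phi(D),\qquad
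c\,\Phi(\sqrt\kappa)\le\log m_{\rm all}\le C\,\Phi(\sqrt\kappa).
$$

The bounds do not involve $N$. Telling a client any $cK$ bits about the pattern, before it computes its representation, changes the logarithm of the required size by at most a constant factor.

The lower bounds hold in the following stronger form. Recall that predicting zero has risk $1$.

**Theorem 2 (Hard distributions).** *Fix $p,\eta\in(0,1)$. There are $c,C>0$, depending only on $p$ and $\eta$, such that the following hold for all $K,\kappa\ge C$.*

*(a) For every $\delta\in[0,p/2]$, some distribution satisfying Assumption 1 has $\mathcal L^\star(\mu_{p-\delta})\le\eta$, while every scheme with $N\le e^{cK}$ models of size at most $e^{c\Phi(D)}$ has $\mathcal L(\mu_p)\ge1-\eta$.*

*(b) For some law $\mu$, some distribution satisfying Assumption 1 has $\mathcal L^\star(\mu)\le\eta$, while every scheme with $N\le e^{cK}$ models of size at most $e^{c\Phi(\sqrt\kappa)}$ has $\mathcal L(\mu)\ge1-\eta$.*

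A client can always send its raw block, so any such example needs large blocks. In ours, the size threshold is a fixed positive power of the largest block dimension.

The parameter $\delta$ also describes how many observation rates can be hard for one distribution when the benchmark is given no handicap.

**Corollary 1 (Typical rates).** *Under Assumption 1, let $\varepsilon,\delta\in(0,1)$ and $d=\lceil\frac3{2\varepsilon\delta}\log\frac{6\sqrt\kappa}\varepsilon\rceil$. For all $p\in(0,1)$ outside a set of Lebesgue measure at most $\delta$, some predictor (2) has $\mathcal L(\mu_p)\le\mathcal L^\star(\mu_p)+\varepsilon$. Conversely, the distribution and schemes of Theorem 2(a) satisfy $\mathcal L^\star(\mu_r)\le\eta$ and $\mathcal L(\mu_r)\ge1-\eta$ for every $r\in[p-\delta,p]$.*

We next turn to learning from incomplete samples. Let $\mathcal L^B(S)=\min_{\|\beta\|\le B}\mathbb E\,\ell(\langle\beta,X_S\rangle,Y)$ be the risk of the best linear model for pattern $S$.

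**Theorem 3 (Training).** *Under Assumption 2, run Algorithm 1 on independent samples with $S\sim\mu_p$ and $\lambda=B/\sqrt{pm_dT}$. For every $\delta\in[0,p)$, the expected $\ell$-risk of its output under $\mu_p$ is at most*
$$
\mathcal L^B(\mu_{p-\delta})+Be^{-2\delta(d+1)}+B\sqrt{\frac{m_d}{pT}}.
$$
*In particular, fix $p$ and $\varepsilon$, and let $B\le K^{O(1)}$. Width and sample size $e^{O(\sqrt K\log^2K)}$ suffice to reach $\mathcal L^B(\mu_p)+\varepsilon$. For fixed $\delta>0$, width and sample size $e^{O(\log^2K)}$ suffice to reach $\mathcal L^B(\mu_{p-\delta})+\varepsilon$.*

These upper bounds use the fact that each per-pattern predictor is a sum of client contributions. Without this, conditioning gives no protection. Let $\mathsf h(p)=-p\log p-q\log q$.

**Theorem 4 (General data).** *Fix $p,\varepsilon\in(0,1)$ and let $K\to\infty$. There are distributions with features and labels in $\{\pm1\}$ and $\Sigma=I$ on which the combinatorial approach has risk $o(1)$ under $\mu_p$ with one bit per client, while every scheme with $N$ models of information at most $m$ and $\mathcal L(\mu_p)\le1-\varepsilon$ satisfies*
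$$
Nm\ge e^{(\mathsf h(p)-o(1))K}.
$$

The exponent is exact. A set of $e^{(\mathsf h(p)+o(1))K}$ patterns has probability $1-o(1)$, and we can split it into $N$ groups and concatenate the one-bit messages within each group.

All proofs are in Appendix B.

## 5 Conclusions

We determined the worst-case size of shared representations for Gaussian VFL with missing features. When $\kappa=K^a$ with $a\ge2$, it is exponential in $K$ for arbitrary pattern laws, roughly exponential in $\sqrt K$ for independent missingness, and quasi-polynomial at typical rates. One linear model per client attains these sizes, and $e^{cK}$ nonlinear models can improve them only by a constant factor in the exponent.

Our constants depend on the tolerance, and the optimal dependence on $\varepsilon$ remains open. The lower bounds also do not restrict the parameter count of a network that receives the entire pattern as input, since such a network has $N=2^{K-1}$.

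## A Comparison with the closest work

**Polynomials in the pattern.** Hazan et al. (2015) and Le Morvan et al. (2020) expand the inverse of a pattern-dependent matrix in a Neumann series. Our upper bound on $m_{\rm all}$ is the Chebyshev version of their idea, and we include it to complete the characterization. Lemma 1 uses a different argument. Its thinning step is the one-sided noise operator between biased measures (Ahlberg et al., 2014; Lifshitz, 2020). The scale $\sqrt K$ comes from the influence bound behind the learning algorithm of Bshouty and Tamon (1996).

**Compression with failures.** Ishwar et al. (2005) and Chen and Berger (2008) study rate and distortion when encoders may fail, with Gaussian results for noisy copies of a scalar source. There, the feature worth sending does not change with the pattern. Hu et al. (2026) study representations of a single input that serve many tasks. In our problem there is one label, and the difficulty comes from splitting the input among clients.

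**Lower-bound tools.** Lemma 2 below is a directional van Trees inequality combined with a trace bound on Fisher information, following Barnes et al. (2020). Linear prediction from a subset of blocks is closely related to monotone span programs (Karchmer and Wigderson, 1993; Jeffery, 2019), and flows appear as span-program witnesses in Belovs (2012). The relation between depth and $\sqrt\kappa$ is familiar from Nesterov's (2004) chain. Theorem 4 applies a standard random-access argument to the secret-sharing scheme of Benaloh and Leichter (1988). The new ingredients are the truncation in Lemma 1, the tail bound in Lemma 3, and the tree construction in Section B.4.

## B Proofs

### B.1 Preliminaries

The function $\Phi$ is nondecreasing and concave, with $\Phi(0^+)=0$. Hence $\Phi(ax)\le a\Phi(x)$ for $a\ge1$, and the reverse holds for $a\le1$. For $d\ge1$ we have $m_d\le e^{\Phi(d)}$. If $K\ge4$ and $\delta\le1/2$, then $\Delta\le1$, and concavity of the logarithm gives
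$$
D\ge\min\{K,\log(1+\sqrt\kappa)\}.\tag{3}
$$

For a function $\varphi$ from patterns to $[0,1]$, the Cauchy–Schwarz inequality gives
$$
\Big|\frac{d}{dr}\mathbb E_{\mu_r}\varphi\Big|
=\Big|\operatorname{Cov}_{\mu_r}\Big(\varphi,\frac{|S|}{r(1-r)}\Big)\Big|
\le\frac12\sqrt{\frac K{r(1-r)}}\le\sqrt{\frac K{pq}}
\quad\text{for }r\in[p/4,p].\tag{4}
$$

To *thin* $S\sim\mu_p$, delete each of its elements independently with probability $\delta/p$. The result $S'\subseteq S$ has law $\mu_{p-\delta}$.

We also use convex concentration (Boucheron et al., 2013, Theorem 6.10). If $\varphi:[0,1]^n\to\mathbb R$ is convex and $L$-Lipschitz in the Euclidean norm, and its arguments are independent, then $\mathbb P(\varphi>\mathbb E\varphi+x)\le e^{-x^2/(2L^2)}$ for all $x>0$.

### B.2 Proof of Lemma 1

**Thinning.** Let $p'=p-\delta$, let $S'$ be the thinning of $S\sim\mu_p$, and put $b(S)=\mathbb E[\beta(S')\mid S]$. Then $b_k(S)=0$ for $k\notin S$. By Jensen's inequality, $\langle b(S),X\rangle$ has risk at most $R'$.

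Let $\chi'_U$ be the orthonormal basis for $\mu_{p'}$. Since $\mathbb E[s'_k-p'\mid S]=(p'/p)(s_k-p)$,
$$
\mathbb E[\chi'_U(S')\mid S]=\rho^{|U|}\chi_U(S),\qquad \rho^2=\frac{p'(1-p)}{p(1-p')}\le e^{-4\delta}.
$$
The inequality holds because the derivative of $\log\frac r{1-r}$ is at least $4$. Write $b=\sum_U\hat b(U)\chi_U$. Parseval's identity for $\beta$ gives
$$
\sum_Ue^{4\delta|U|}\|\hat b(U)\|^2\le B^2.\tag{5}
$$

**Truncation.** Simply deleting the high-degree terms of $b$ would give nonzero coefficients to absent clients. We therefore first write
$$
b_k(S)=s_k\sum_{U\not\ni k}z_{k,U}\chi_U(S).
$$
Since $s_k=p+\sqrt{pq}\,\chi_{\{k\}}$, for $k\notin U$ we have $\hat b_k(U)=p\,z_{k,U}$ and $\hat b_k(U\cup\{k\})=\sqrt{pq}\,z_{k,U}$. Also, $p\sum_{k,U}\|z_{k,U}\|^2=\mathbb E\|b\|^2\le B^2$.

Take weights $w_j\in[0,1]$ with $w_0=1$ and $w_j=0$ for $j>d$. Set $a_{k,U}=w_{|U|}z_{k,U}$ if $k\notin U$, and $a_{k,U}=0$ otherwise. Then $\|a\|^2\le B^2/p$ and $h_a=\langle\tilde b(S),X\rangle$, where
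$$
\tilde b_k=\sum_{U\not\ni k}w_{|U|}\hat b_k(U)\chi_U+\sum_{U\ni k}w_{|U|-1}\hat b_k(U)\chi_U.\tag{6}
$$

**Squared loss.** Let $\Lambda=\sum_{j=1}^{d+1}e^{2\delta j}$, and choose $w_{j-1}-w_j=e^{2\delta j}/\Lambda$ for $1\le j\le d+1$. Put $\bar b=\sum_Uw_{|U|}\hat b(U)\chi_U$. Since $S$ is independent of the data, the risk of $b$ equals
$$
\mathbb E\big(Y-\langle\hat b(\varnothing),X\rangle\big)^2+\sum_{U\ne\varnothing}\mathbb E\langle\hat b(U),X\rangle^2.
$$
Passing to $\bar b$ keeps the first term and does not increase the others. So $\langle\bar b(S),X\rangle$ has risk at most $R'$. By (5), (6) and $\mathbb EXX^\top\preceq I$,
$$
\mathbb E\langle\tilde b-\bar b,X\rangle^2\le\sum_k\sum_{U\ni k}(w_{|U|-1}-w_{|U|})^2\|\hat b_k(U)\|^2\le B^2/\Lambda^2.
$$
The triangle inequality in $L^2$ proves (i).

**Lipschitz loss.** Choose $w_j=1$ for $j\le d$. By (6), $b-\tilde b$ consists of some of the terms of $b$ of degree at least $d+1$. By (5), $\mathbb E|\langle b-\tilde b,X\rangle|\le Be^{-2\delta(d+1)}$, which proves (ii). ∎

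### B.3 Two lemmas for the lower bound

The first lemma summarizes an arbitrary representation model by a matrix of small trace.

**Lemma 2.** *Let $\theta,G_1,\dots,G_K$ be independent standard Gaussian vectors. Let $X_k=A_k\theta+\sigma G_k$ with $\sigma>0$, and let $Y=\langle e,\theta\rangle$. For a model $f$ of client $k$, define*
$$
F(f)=\mathbb E[\hat G_k\hat G_k^\top],\qquad \hat G_k=\mathbb E[G_k\mid\theta,f(X_k)].
$$
*Then $0\preceq F(f)\preceq I$, and $\operatorname{tr}F(f)\le2m$ if $f$ has size at most $m$. Moreover, if the clients use models $f_k$ on pattern $S$, then for every fusion model and every $\psi$ with $\langle e,\psi\rangle=1$,*
$$
\mathcal L(S)\ge\Big(\|\psi\|^2+\sigma^{-2}\sum_{k\in S}(A_k\psi)^\top F(f_k)A_k\psi\Big)^{-1}.\tag{7}
$$

*Proof.* Conditional Jensen gives $F(f)\preceq I$. If $f$ is linear, then $\hat G_k$ is the projection of $G_k$ onto its row space, so the trace is at most $m$.

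For a general model, put $Z=f(X_k)$. A law with mean $v$ has relative entropy at least $\|v\|^2/2$ with respect to the standard Gaussian, by the variational formula applied to $\langle v,\cdot\rangle$. Therefore
$$
\tfrac12\operatorname{tr}F(f)\le I(G_k;\theta,Z)=I(G_k;Z\mid\theta)\le I(\theta,G_k;Z)\le I(X_k;Z).
$$

To prove (7), we may assume that the risk is finite. Let
$$
V=\langle\psi,\theta\rangle-\sigma^{-1}\sum_{k\in S}\langle A_k\psi,G_k\rangle.
$$
For $k\in S$ we have $\mathbb E[VX_k]=0$. By joint Gaussianity, $V$ is independent of $X_S$, and hence of $Z_S$. Since $\mathbb E[VY]=1$,
$$
1=\mathbb E\big[(Y-g_S(Z_S))V\big]=\mathbb E\big[(Y-g_S(Z_S))\bar V\big],\qquad \bar V=\mathbb E[V\mid\theta,Z_S].
$$
Given $\theta$, the pairs $(G_k,Z_k)$ are independent and $\mathbb E[\hat G_k\mid\theta]=0$. Thus $\bar V=\langle\psi,\theta\rangle-\sigma^{-1}\sum_{k\in S}\langle A_k\psi,\hat G_k\rangle$ is a sum of orthogonal terms, and $\mathbb E\bar V^2$ is the quantity in parentheses in (7). The Cauchy–Schwarz inequality finishes the proof. ∎

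The second lemma says that such a matrix captures very little of a random tensor. Its failure probability is exponentially small in the *total* number $nJ$ of random bits, which permits a union bound over $e^{cK}$ models.

**Lemma 3.** *Fix $0<q<\lambda<1$. There are $c_0>0$ and $n_0$ such that the following holds for all $n\ge n_0$ and $J\ge1$. Let $O_1,\dots,O_J$ be independent subsets of $\{0,\dots,n\}$, each containing $0$ and containing every other element independently with probability $q$. Put*
$$
u_j=\mathbf 1_{O_j}/\sqrt{|O_j|},\qquad u=u_1\otimes\dots\otimes u_J.
$$
*For every fixed matrix $0\preceq F\preceq I$ with $\operatorname{tr}F\le n^{c_0J}$,*
$$
\mathbb P(u^\top Fu>\lambda^J)\le e^{-c_0nJ}.
$$
*For $q=1/2$ and even $n$, the same holds if each $O_j$ is conditioned to have $1+n/2$ elements.*

*Proof.* Choose $\zeta\in(0,q)$ so small that $\lambda_1=(q+3\zeta)^2/(q-\zeta)$ satisfies $\lambda_1^{1-\zeta}<\lambda$. In particular, $\lambda_1<1$. Let $n\ge\zeta^{-2}$ and $r=\log n/\log(1/\zeta)$, so that $r\ge2$ and $n^{-1/r}=\zeta$. Write $\|\cdot\|_r$ for the Schatten $r$-norm.

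**One factor.** Let $W$ be a fixed matrix acting on a space $\mathbb R^{n+1}\otimes\mathbb R^l$, with $\|W\|_r=1$. Define $\|x\|_W=\|W(x\otimes I)\|_r$ for $x\in\mathbb R^{n+1}$. This is a seminorm, and $\|x\|_W\le\|x\|$.

For a unit vector $x$, the map $V=x\otimes I$ is an isometry. Let $(v_i)$ be an orthonormal eigenbasis of $V^\top W^\top WV$. Jensen's inequality for the spectral measure of $W^\top W$ gives
$$
\|x\|_W^r=\sum_i\langle Vv_i,W^\top WVv_i\rangle^{r/2}
\le\operatorname{tr}\big[(W^\top W)^{r/2}(xx^\top\otimes I)\big].\tag{8}
$$
Since $r\ge2$, the bound on $\|x\|_W^r$ in (8) also holds when $\|x\|\le1$.

Let $O$ be distributed as $O_1$. Set $\xi_0=0$ and $\xi_i=(\mathbf 1\{i\in O\}-q)/\sqrt n$ for $i\ge1$. Then $\|\xi\|\le1$ and $\mathbb E\xi\xi^\top\preceq I/n$. By (8), $\mathbb E\|\xi\|_W^r\le1/n$, so $\mathbb E\|\xi\|_W\le\zeta$. As a function of the $n$ indicators, $\|\xi\|_W$ is convex and $n^{-1/2}$-Lipschitz. Convex concentration and Hoeffding's inequality show that, except with probability $2e^{-\zeta^2n/2}$,
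$$
\|\xi\|_W\le2\zeta\qquad\text{and}\qquad|O|\ge(q-\zeta)n.
$$
On this event, $\|\mathbf 1_O\|_W\le1+q\sqrt n+2\zeta\sqrt n\le(q+3\zeta)\sqrt n$, and so $\|\mathbf 1_O\|_W^2/|O|\le\lambda_1$.

When $q=1/2$, conditioning on $|O|=1+n/2$ multiplies the failure probability by at most $n+1$. For large $n_0$, the failure probability is at most $e^{-\zeta^2n/4}$ in both cases.

**All factors.** Put $W_0=F^{1/2}$ and $W_j=W_{j-1}(u_j\otimes I)$. The norms $\|W_j\|_r$ are nonincreasing, and $\|W_J\|_r^2=u^\top Fu$. Call $j$ *bad* if $\|W_j\|_r^2>\lambda_1\|W_{j-1}\|_r^2$. Given $O_1,\dots,O_{j-1}$, this has probability at most $e^{-\zeta^2n/4}$. A union bound over sets of indices shows that at least $\zeta J$ indices are bad with probability at most
$$
2^Je^{-\zeta^3nJ/4}\le e^{-\zeta^3nJ/8},
$$
for large $n_0$. Otherwise, since $F^{r/2}\preceq F$,
$$
u^\top Fu\le\lambda_1^{(1-\zeta)J}(\operatorname{tr}F)^{2/r}\le\big(\lambda_1^{1-\zeta}\zeta^{-2c_0}\big)^J.
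$$
This is at most $\lambda^J$ for a sufficiently small $c_0\le\zeta^3/8$. ∎

### B.4 Proof of Theorem 2

We prove the two risk bounds with $3\eta$ and $1-4\eta$. Replacing $\eta$ by $\eta/4$ then gives the theorem. We start with (a).

The label will be the root of a tree of latent variables. We can change the root and compensate along the paths that consist of missing clients, so that the change is visible only at the leaves. The direction in which it is visible depends on the pattern. A model built for that pattern detects it, and Lemma 3 shows that shared models do not.

**Step 1: The distribution.** Let $t$ be the least integer with $(1-p/2)^t\le\eta$. Apply Lemma 3 with $\lambda=q(1+p/4)$, and enlarge $n_0$ so that $n_0\ge\max\{4,1/(q\eta)\}$. For a constant $c_1\le1/(4n_0)$ to be fixed in Step 3, put
$$
J=\lfloor c_1D\rfloor,\qquad n=2\lfloor K/(4J)\rfloor.
$$
By (3), choosing $C$ large ensures that $t\le K/2$ and that $J$ exceeds any prescribed constant. We have $n\ge n_0$ and $K/4\le nJ\le K/2$.

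Consider the tree whose nodes are the words $v$ of length $|v|\le J$ over $\{0,\dots,n\}$. Let $\theta=(\theta_v)$ be standard Gaussian, and let $Y=\theta_\varnothing$. For parameters $\alpha>0$ and $\gamma\in(0,1]$, define the matrix $H$ by
$$
(H\theta)_v=\begin{cases}
\gamma\theta_\varnothing-\alpha\sum_{i=0}^n\theta_i,&v=\varnothing,\\
\theta_v-\alpha\sum_{i=0}^n\theta_{vi},&0<|v|<J,\\
\theta_v,&|v|=J.
\end{cases}
$$
Each client observes $X_k=A_k\theta+\sigma G_k$, as in Lemma 2. There are three kinds of clients.

- There are $t$ *hubs*, with $A_k=H$.
- There are $nJ$ *layer clients* $(j,i)$, with $1\le j\le J$ and $1\le i\le n$. For these, $A_k$ selects the words of length $j$ that end in $i$.
- The remaining clients have one coordinate each, with $A_k=0$.

For a pattern $S$, define
$$
O_j=\{0\}\cup\{i\ge1:(j,i)\notin S\},\qquad M_j=|O_j|,\qquad \Pi_j=\prod_{l=1}^j(\alpha^2M_l),\qquad \Pi_0=1.
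$$
Call a word $v$ *open* if $v_l\in O_l$ for all $l\le|v|$. There are $M_1\cdots M_j$ open words of length $j$.

**Step 2: The parameters.** Under $\mu_p$, the $M_j$ are independent copies of $M=1+\operatorname{Bin}(n,q)$, and
$$
\mathbb E\frac1M=\frac{1-p^{n+1}}{(n+1)q}\le\frac1{(n+1)q}.\tag{9}
$$
Choose $\alpha^2=\exp(-\mathbb E\log M)$, so that $\log\Pi_j$ is a centered random walk. By Jensen's inequality and (9), $\alpha^2(n+1)\le1/q$.

Applying $\log^2x\le x+x^{-1}-2$ to $x=M/((n+1)q)$ gives
$$
\operatorname{Var}(\log M)\le\frac{1+nq}{(n+1)q}-1\le\frac1{nq}.
$$
Put $\tau=\sqrt{J/(nq\eta)}$. By Kolmogorov's maximal inequality, the event
$$
\mathcal E=\{e^{-\tau}\le\Pi_j\le e^\tau\text{ for all }j\le J\}
$$
has probability at least $1-\eta$. The bounds on $n$ give
$$
\tau\le\sqrt J\qquad\text{and}\qquad\tau\le\frac{2J}{\sqrt{Kq\eta}}.\tag{10}
$$
Finally, set
$$
\Gamma=1+\frac\delta q,\qquad \gamma^2=\frac{\eta e^{-\tau}}J,\qquad \sigma^2=\frac{\eta q\gamma^2}{4Je^\tau\Gamma^J}.
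$$

**Step 3: The condition number.** Let $A$ be the matrix that stacks the $A_k$, so that $\Sigma=AA^\top+\sigma^2I$. Different nodes have disjoint sets of children, so $\|H\|\le1+\alpha\sqrt{n+1}\le2/\sqrt q$. The layer clients select disjoint coordinates, so $\|A\|^2\le1+4t/q$. By (10), the condition number is at most
$$
1+\Big(1+\frac{4t}q\Big)\frac{4J^2e^{2\tau}\Gamma^J}{\eta^2q}\le\big(C_1Je^{C_1\Delta J}\big)^2,\tag{11}
$$
where $C_1$ depends only on $p$ and $\eta$.

Take $c_1\le1/(2C_1)$ and put $y=C_1\Delta J$. Then $2y\le\log(1+\Delta\sqrt\kappa)$, so $ye^y\le e^{2y}-1\le\Delta\sqrt\kappa$. Thus (11) is at most $\kappa$. Assumption 1 holds after rescaling $X$, which affects neither risks nor sizes.

**Step 4: Separate models succeed.** For every pattern, the terms belonging to open children cancel in the following sum:
$$
\sum_{v\text{ open}}\alpha^{|v|}(H\theta)_v+\sum_{\substack{v\text{ open}\\|v|<J}}\ \sum_{i\notin O_{|v|+1}}\alpha^{|v|+1}\theta_{vi}=\gamma Y.
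$$
Every variable in the second sum is observed, with noise, by a layer client that is present. If a hub is also present, we can substitute noisy observations throughout and divide by $\gamma$. The noise terms are independent, so
$$
\mathcal L^\star(S)\le\frac{\sigma^2}{\gamma^2}(1+\alpha^2n)\sum_{j=0}^J\Pi_j\le\frac{2\sigma^2}{q\gamma^2}\sum_{j=0}^J\Pi_j.\tag{12}
$$

Now thin $S\sim\mu_p$ to $S'$, and mark its quantities with primes. Layer $j$ has $n+1-M_j$ clients in $S$, so (9) gives
$$
\mathbb E\frac{M'_j}{M_j}=1+\frac\delta p\Big(\mathbb E\frac{n+1}{M_j}-1\Big)\le\Gamma.
$$
On $\mathcal E$ we have $\Pi'_j\le e^\tau\prod_{l\le j}M'_l/M_l$. The layers are independent, so $\mathbb E[\Pi'_j\mathbf 1_{\mathcal E}]\le e^\tau\Gamma^J$. The pattern $S'$ has no hub with probability at most $\eta$, and $\mathcal L^\star\le1$ always. Applying (12) to $S'$ yields
$$
\mathcal L^\star(\mu_{p-\delta})\le2\eta+\frac{2\sigma^2}{q\gamma^2}(J+1)e^\tau\Gamma^J\le3\eta.
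$$

**Step 5: Shared models fail.** Given $S$, let $\psi_\varnothing=1$. For an open word $v$ of length $j\ge1$, let $\psi_v=\gamma/\prod_{l\le j}(\alpha M_l)$. For every other word, let $\psi_v=0$. Then
$$
\|\psi\|^2=1+\gamma^2\sum_{j=1}^J\Pi_j^{-1}.
$$
A layer client that is present sees no open word, so $A_k\psi=0$ for every $k\in S$ that is not a hub.

We also have $(H\psi)_v=0$ whenever $|v|<J$. If $v$ is open, its $M_{|v|+1}$ open children cancel its own term. If it is not open, all terms vanish. On the leaves, $H\psi$ equals $\gamma\Pi_J^{-1/2}u$, with $u$ as in Lemma 3.

Consider a scheme with $N\le e^{c_0K/8}$ models of size at most $n^{c_0J}/2$. For each of the $tN$ hub models $f$, apply Lemma 3 to the principal submatrix $F$ of $F(f)$ indexed by the leaves. Lemma 2 supplies the hypotheses. All these matrices satisfy $u^\top Fu\le\lambda^J$, except with probability
$$
tNe^{-c_0nJ}\le te^{-c_0K/8}\le\eta
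$$
for large $K$. Suppose that this event and $\mathcal E$ both hold. Then, whichever models the hubs select, (7) gives
$$
\frac1{\mathcal L(S)}\le1+\gamma^2Je^\tau+\frac{t\gamma^2e^\tau\lambda^J}{\sigma^2}
=1+\eta+\frac{4tJ}{\eta q}e^{2\tau}(\Gamma\lambda)^J.
$$
Here $\Gamma\lambda=(q+\delta)(1+p/4)\le(1-p/2)(1+p/4)\le1-p/4$, and $\tau\le\sqrt J$. The last term is therefore at most $\eta$ once $J$ exceeds a constant. It follows that
$$
\mathcal L(\mu_p)\ge\frac{1-2\eta}{1+2\eta}\ge1-4\eta.
$$

It remains to compare the size threshold with $\Phi(D)$. We have $eK/J\le4en\le n^3$ and $J\ge c_1D/2$, so $J\log n\ge\Phi(J)/3\ge c_1\Phi(D)/6$. For large $J$, this gives $n^{c_0J}/2\ge e^{c_0c_1\Phi(D)/12}$, which proves (a).

**Step 6: Arbitrary pattern laws.** For (b), repeat the construction with $p=q=1/2$, $\delta=0$ and $J=\lfloor c_1\min\{K,\sqrt\kappa\}\rfloor$. Under $\mu$, exactly $n/2$ clients of each layer are missing, chosen uniformly and independently across layers. All other clients are present.

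Take $\alpha^2=1/(1+n/2)$. Then $\alpha^2(n+1)\le1/q$ and $\Pi_j=1$ for every $j$, so we can take $\tau=0$, and $\Gamma=1$. The left side of (11) is now at most $(C_1J)^2\le\kappa$. Inequality (12) gives $\mathcal L^\star(\mu)\le\eta$. Step 5 applies with the conditioned version of Lemma 3 and with $\min\{K,\sqrt\kappa\}$ in place of $D$. ∎

### B.5 Proof of Theorem 1

The lower bounds follow from Theorem 2 with $\eta<(1-\varepsilon)/2$. For the upper bounds, we first reach tolerance $\varepsilon/2$ with one linear model per client.

**Independent missingness.** Let $\delta_1=\delta+\varepsilon pq/(4\sqrt K)$. Then $(\varepsilon pq/4)\Delta\le\delta_1\le\Delta$ and $p-\delta_1\ge p/4$. By (4),
$$
\mathcal L^\star(\mu_{p-\delta_1})\le\mathcal L^\star(\mu_{p-\delta})+\varepsilon/4.
$$
Apply Lemma 1(i) to the optimal coefficients, with $\delta_1$ in place of $\delta$, with $B=\sqrt\kappa$, and with
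$$
d=\Big\lceil\frac{\log(1+24\delta_1\sqrt\kappa/\varepsilon)}{2\delta_1}\Big\rceil.
$$
Comparison with an integral gives $\sum_{j=1}^{d+1}e^{2\delta_1j}\ge(e^{2\delta_1d}-1)/(2\delta_1)\ge12\sqrt\kappa/\varepsilon$. The square root of the risk thus increases by at most $\varepsilon/12$. Since $\mathcal L^\star\le1$, the risk increases by at most $\varepsilon/4$.

Using (3) and $\log(1+ax)\le a\log(1+x)$ for $a\ge1$, we get $\min\{d,K\}=O(D)$. Hence $\log m_d=O(\Phi(D))$.

**Arbitrary laws.** The rescaled Chebyshev polynomial $Q$ of degree $d+1$ has $Q(0)=1$ and $|Q|\le2e^{-2(d+1)/\sqrt\kappa}$ on $[1/\kappa,1]$. Write $Q(x)=1-x\sum_{j=0}^d\pi_jx^j$. Let $P_S$ be the projection onto the observed blocks, and put
$$
\tilde b(S)=P_S\sum_{j=0}^d\pi_j(\Sigma P_S)^j\,\mathbb E[XY].
$$
Block $k$ of $\tilde b(S)$ is $s_k$ times a polynomial of degree at most $d$ in $(s_1,\dots,s_K)$. So $\langle\tilde b(S),X\rangle$ has the form (2).

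Let $\Sigma_S$ be the covariance of $X_S$, whose spectrum lies in $[1/\kappa,1]$. On the observed blocks, $\beta(S)-\tilde b(S)=Q(\Sigma_S)\beta(S)$. Since $\beta(S)^\top\Sigma_S\beta(S)\le1$, the excess risk is at most $4e^{-4(d+1)/\sqrt\kappa}$ for every $S$. This is at most $\varepsilon/2$ for some $d=O(\sqrt\kappa)$, which gives $\log m_d=O(\Phi(\sqrt\kappa))$.

**From width to information.** Take either scheme, of width $m$. Discard redundant coordinates and whiten, so that each $Z_k=W_kX_k$ has identity covariance. The optimal fusion is $\sum_{k\in S}\langle v_k,Z_k\rangle$ for some vectors $v_k$ depending on $S$, and its variance is at most $1$. Assumption 1 gives
$$
\sum_{k\in S}\|v_k\|^2\le\sum_{k\in S}\|W_k^\top v_k\|^2\le\kappa.
$$
Adding independent Gaussian noise of variance $\varepsilon/(2\kappa)$ to every coordinate of each $Z_k$ thus increases the risk by at most $\varepsilon/2$. The noisy models have information at most $\frac m2\log(1+2\kappa/\varepsilon)=O(mK)$. The extra factor is absorbed into the bounds, because $\Phi(x)\ge\log K$ for $x\ge1$. ∎

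### B.6 Proof of Corollary 1

The function $R(p)=\mathcal L^\star(\mu_p)$ is nonincreasing and takes values in $[0,1]$. For $\delta'=\varepsilon\delta/3$,
$$
\int_{\delta'}^1\big(R(p-\delta')-R(p)\big)\,dp\le\delta'.
$$
By Markov's inequality, outside a set of measure at most $\delta'+2\delta'/\varepsilon\le\delta$, we have $p>\delta'$ and $R(p-\delta')\le R(p)+\varepsilon/2$. For such $p$, apply Lemma 1(i) with $\delta'$ in place of $\delta$. Its error term is at most $\sqrt\kappa\,e^{-2\delta'd}\le\varepsilon/6$, which adds at most $\varepsilon/2$ to the risk.

For the converse, the bound on $\mathcal L^\star(\mu_r)$ follows from monotonicity. Given a scheme, define a second scheme that treats each pattern $S$ as the subset $S'\subseteq S$ with the least risk. It uses the same models. By thinning, its risk under $\mu_p$ is at most the original risk under $\mu_r$, and Theorem 2(a) applies to it. ∎

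### B.7 Proof of Theorem 3

Assumption 2 implies $\mathbb EXX^\top\preceq I$. Let $a^\star$ be given by Lemma 1(ii), applied to the minimizers that define $\mathcal L^B(S)$. The stochastic subgradient $v^t$ in Algorithm 1 satisfies
$$
\mathbb E\|v^t\|^2\le\mathbb E\|X\|^2\cdot\sum_{|U|\le d}\mathbb E\chi_U(S)^2\le m_d.
$$
Expanding $\|a^{t+1}-a^\star\|^2$ and summing over $t$ gives
$$
\frac1T\sum_{t<T}\mathbb E\langle v^t,a^t-a^\star\rangle\le\frac{B^2}{2p\lambda T}+\frac{\lambda m_d}2=B\sqrt{\frac{m_d}{pT}}.
$$
By convexity, this bounds the expected risk of the average iterate minus the risk of $a^\star$. Together with Lemma 1(ii), it proves the first claim.

For fixed $\delta>0$, take $d=O(\log K)$ and $T=\lceil16B^2m_d/(p\varepsilon^2)\rceil$. To compete at rate $p$ itself, take $\delta=\varepsilon pq/(4\sqrt K)$ and $d=O(\sqrt K\log K)$, with the same formula for $T$, and apply (4) to $\mathcal L^B(S)\in[0,1]$. In both cases, $m_d\le(K+1)^d$ gives the stated sizes. ∎

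### B.8 Proof of Theorem 4

Let $r=\lceil pK-K^{2/3}\rceil$, which is at least $3$ for large $K$. Let $Y$ be a uniform sign. For every $U\subseteq[K]$ of size $r$, draw signs $(X_{k,U})_{k\in U}$ uniformly subject to $\prod_{k\in U}X_{k,U}=Y$. These draws are independent across $U$ given $Y$. Client $k$ holds all $X_{k,U}$ with $k\in U$. The features are uniform and pairwise independent, so $\Sigma=I$.

Call $S$ *typical* if $\big||S|-pK\big|\le K^{2/3}$. This has probability $1-o(1)$. A typical $S$ contains a set $U$ of size $r$, whose members reveal $Y$ by sending one sign each.

Now take a scheme with $\mathcal L(\mu_p)\le1-\varepsilon$. By Markov's inequality, the typical patterns with $\mathcal L(S)\le1-\varepsilon/2$ have total probability at least $\varepsilon/2-o(1)$. Each has probability $e^{-(\mathsf h(p)+o(1))K}$. Two typical patterns with at least $r$ common elements differ in at most $4K^{2/3}$ positions, so each typical pattern has this relation with at most $e^{o(K)}$ others. Greedy selection gives patterns $S_1,\dots,S_R$ with
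$$
R\ge e^{(\mathsf h(p)-o(1))K},\qquad \mathcal L(S_i)\le1-\varepsilon/2,\qquad |S_i\cap S_j|<r\quad(i\ne j).
$$

Consider an auxiliary experiment with independent uniform signs $b_1,\dots,b_R$. Draw the shares of $U$ with product $b_i$ if $U\subseteq S_i$, and with product $1$ if there is no such $i$. At most one such $i$ exists. Any proper subset of the shares of $U$ is uniform, whatever their product is. Hence each $X_k$ keeps its original law, and $(X_{S_i},b_i)$ has the original law of $(X_{S_i},Y)$.

Let $Z$ collect the outputs of all $KN$ models, run with independent randomness. From $Z$, we can predict each $b_i$ with squared error at most $1-\varepsilon/2$. Therefore $\mathbb E(\mathbb E[b_i\mid Z])^2\ge\varepsilon/2$, and Pinsker's inequality gives $I(b_i;Z)\ge\varepsilon/4$. The $b_i$ are independent, and the model outputs are independent given $X$, so
$$
\frac{R\varepsilon}4\le I(b;Z)\le I(X;Z)\le\sum_{k=1}^K\sum_{j=1}^NI\big(X_k;f_{k,j}(X_k)\big)\le KNm.
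$$
The lower bound on $R$ completes the proof. ∎
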